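# Optimal bandwidth selection for the kernel estimator of any square integrable relative density

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the bandwidth of the kernel relative density estimator, for two samples of comparable sizes and a smooth, compactly supported kernel. We construct an automatic selector that depends only on ranks. For every square integrable relative density and every continuous reference distribution, the mean integrated squared error (MISE) on the real line, evaluated at this selector, is asymptotically equal to its minimum. If the relative density, extended by zero, has Hölder smoothness above 17/4, the same selector estimates the exact MISE bandwidth efficiently at the root-$n$ rate. The threshold 17/4 is sharp. We also prove that Stone's theorem on the integrated squared error has no two-sample counterpart: every selector fails it for some step densities.

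**Keywords** Asymptotic optimality · Cross-validation · Density functionals · Efficiency · Ranks · Two-sample problem

## 1 Introduction

A variable $X$ with distribution function $F$ can be compared with a reference variable $X_0$, with distribution function $F_0$, through the relative density $r$, which is the density of $F_0(X)$. This is the likelihood ratio on the quantile scale of the reference population, and $r(1-t)$ is the slope of the ROC curve. Its usual estimator smooths the ranks of one sample within the other, and the main practical question is how much to smooth.

Ćwik and Mielniczuk (1993) proposed plug-in rules, and Cao et al. (2001) treated local bandwidths under censoring. Molanes-López and Cao (2008), our starting point, found the asymptotic MISE for twice differentiable $r$. They also analysed estimators of the functionals in the optimal bandwidth, and assessed two solve-the-equation selectors by simulation. For projection estimators, Chagny and Lacour (2015) obtained minimax rates and an oracle inequality up to a constant factor, under smoothness assumptions. Holzmann and Meister (2026) obtained minimax rates for the density ratio on the original scale, with a bandwidth determined by the smoothness.

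The one-sample theory is much more complete. Least squares cross-validation (Rudemo 1982; Bowman 1984) is asymptotically optimal for every bounded density (Stone 1984). For smooth densities, root-$n$ selectors exist (Hall et al. 1991) and their best possible variance is known (Fan and Marron 1992). To our knowledge, no result of either kind is available for the relative density. The gap affects the most familiar model: for two normal distributions with different means and equal variances, $r$ is unbounded, so the existing plug-in theory does not apply.

We obtain both kinds of result with one selector. Its asymptotic optimality needs only $r\in L^2$, which is necessary for the MISE to be finite. Two effects of the unknown $F_0$ have to be corrected: ranks produce ties, and they displace the features of $r$ by a random amount of order $n^{-1/2}$. The second effect also implies that no selector can always track the integrated squared error (ISE) of the sample at hand.

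Section 2 describes the MISE without smoothness assumptions. Section 3 presents the selector and the main results, Theorems 2 and 4. Section 4 contains the impossibility theorem, and Sect. 5 the proofs.

## 2 The kernel relative density estimator

Let $X_{01},\dots,X_{0n}$ and $X_1,\dots,X_m$ be independent random samples from $F_0$ and $F$, with $m/n\to\lambda\in(0,\infty)$. The following conditions are in force throughout.

(F1) $F_0$ is continuous.

(R1) $F_0(X)$ has a square integrable density $r$, which is set to zero outside $[0,1]$.

(K1) $K$ is a symmetric density with support $[-1,1]$ and a bounded fourth derivative on $\mathbb R$.

Let $F_{0n}$ be the empirical distribution function of the reference sample, and put $\hat U_j=F_{0n}(X_j)$ and $K_h=h^{-1}K(\cdot/h)$. Writing $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, define

$$\hat r_h(t)=\frac1m\sum_{j=1}^mK_h(t-\hat U_j),\qquad \mathrm{ISE}(h)=\|\hat r_h-r\|^2,\qquad M(h)=E\,\mathrm{ISE}(h).$$

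Let $M_*=\inf_{h>0}M(h)$, $r_h=K_h*r$ and $\Psi_0=\|r\|^2$. With $Z$ standard normal, put

$$\sigma(u)=\{u(1-u)/n\}^{1/2}1_{[0,1]}(u),\qquad Pf(u)=Ef(u+\sigma(u)Z).$$

**Theorem 1** *We have $M_*\to0$. For large $n$, $M_*\ge cn^{-4/5}$ with $c>0$, and $M_*$ is attained at some $h_*\in(1/n,1)$. If $c_n\to\infty$, then uniformly in $c_n/n\le h\le1$,*

$$M(h)=\{1+o(1)\}\left[\Big(\frac1m+\frac{\Psi_0}{n}\Big)\frac{\|K\|^2}{h}+\|r_h-r\|^2+2\int r\,(r_h-Pr_h)\right].\tag{1}$$

*Remark 1* The last term in (1) is the cost of the displacement. It is $O(1/n)$ when $r\in C^2(\mathbb R)$, and (1) then gives the formula of Molanes-López and Cao (2008).

*Remark 2* Those authors integrate the error over $[0,1]$, whereas we integrate over the line. We do not treat their presmoothed estimator or boundary corrections.

## 3 Bandwidth selectors

### 3.1 Cross-validation for relative data

Let $K_{h,\sigma}(x)=EK_h(x-\sigma Z)$. Put $c_{jk}=1/2$ if $\hat U_j=\hat U_k$, and $c_{jk}=1$ otherwise. Define

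$$\mathrm{CV}(h)=\|\hat r_h\|^2-\frac{2}{m(m-1)}\sum_{j\ne k}c_{jk}\,K_{h,\sigma(\hat U_j)}(\hat U_k-\hat U_j),\tag{2}$$

and let $\hat h_{CV}$ be its smallest minimizer on $[1/n,1]$. The next condition is used only in the last part of Theorem 2. It holds in the normal shift model.

(R2) $r\in C^1(0,1)$ and $|r'(t)|\le C\{t(1-t)\}^{-1-\eta}$ for some $0<\eta<1/10$.

**Theorem 2** *For every $F_0$ and $r$ satisfying (F1) and (R1):*

(a) *$M(\hat h_{CV})/M_*\to1$ in probability.*

(b) *$\mathrm{ISE}(\hat h_{CV})=O_P(M_*)$.*

(c) *If (R2) also holds, then $\mathrm{ISE}(\hat h_{CV})-\min_{1/n\le h\le1}\mathrm{ISE}(h)=o_P(M_*)$.*

*Remark 3* In (a), the deterministic curve $M$ is evaluated at a random bandwidth. It is not a statement about $E\,\mathrm{ISE}(\hat h_{CV})$.

*Remark 4* Cross-validation is known to be sensitive to ties in rounded data (Chiu 1991). Here their effect is of first order. By Lemma 5, replacing all $c_{jk}$ by one lowers (2) by $\{2K(0)\Psi_0+o_P(1)\}/(nh)$ when $h\sqrt n\to\infty$.

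### 3.2 Estimation of density functionals

Let $\mathcal R(s,A)$ be the class of densities that vanish outside $[0,1]$ and have $s$-Hölder norm on $\mathbb R$ at most $A$. For even $\ell$, put $\Psi_\ell=(-1)^{\ell/2}\|r^{(\ell/2)}\|^2$. Take an even $C^\infty$ kernel $L$, supported in $[-1,1]$, with $\int L=1$ and $\int x^iL(x)dx=0$ for $1\le i\le2s$. We remove the diagonal terms, as in Hall and Marron (1987), and halve the ties:

$$\hat\Psi_\ell(g)=\frac1{m(m-1)}\sum_{j\ne k}c_{jk}\,(L_g)^{(\ell)}(\hat U_k-\hat U_j).$$

Write $U_j=F_0(X_j)$ and $V_i=F_0(X_{0i})$. For $s>\ell$, let $Q_\ell=\sum_{i=0}^\ell(-1)^ir^{(i)}r^{(\ell-i)}$ and

$$\Lambda_\ell=\frac2m\sum_j\{r^{(\ell)}(U_j)-\Psi_\ell\}-\frac1n\sum_i\{Q_\ell(V_i)-(\ell+1)\Psi_\ell\}.$$

For $s\le\ell$, let $\Lambda_\ell=0$.

**Theorem 3** *If $s>\max(1,\ell/2)$ and $n^{-2/3}\le g\le1/2$, then uniformly over $r\in\mathcal R(s,A)$ and $F_0$,*

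$$\big[E\{\hat\Psi_\ell(g)-\Psi_\ell-\Lambda_\ell\}^2\big]^{1/2}\le C\big(g^{2s-\ell}+n^{-1}g^{-\ell-1/2}\big).$$

*Remark 5* The choice $g=n^{-2/(4s+1)}$ gives the error $n^{-1/2}+n^{-(4s-2\ell)/(4s+1)}$, the optimal one-sample rate of Bickel and Ritov (1988). For $\ell=4$, the mean squared error is $O(n^{-1})$ once $s\ge17/4$. Molanes-López and Cao (2008) obtain $n^{-5/7}$ with ten derivatives.

### 3.3 An efficient selector

Put $d_i=\int x^iK(x)dx$ and $\kappa=\int_0^\infty x(K*K)(x)dx$, and define

$$h_A=\left\{\frac{\|K\|^2(1/m+\Psi_0/n)}{d_2^2\Psi_4}\right\}^{1/5},\qquad h_B=h_A\left\{1-\frac{d_4\Psi_6h_A^2}{20d_2\Psi_4}-\frac{3\kappa\Psi_2}{5nd_2^2\Psi_4h_A^3}\right\}.\tag{3}$$

The first correction in $h_B$ is that of Hall et al. (1991). The second is due to the estimation of $F_0$.

Let $\hat h_B$ be obtained from (3) by inserting $\hat\Psi_\ell(g)$, with $g=n^{-1/9}\log n$ and a kernel $L$ whose moments of orders $1,\dots,10$ vanish. If this does not give a positive number, set $\hat h_B=\hat h_{CV}$. Our selector $\hat h$ is the point closest to $\hat h_B$ in

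$$\{h\in[1/n,1]:\ |\log(h/\hat h_{CV})|\le1/\log n\}.$$

To state efficiency, consider the submodels

$$dF^t=(1+t\,\psi\circ F_0)\,dF,\qquad dF_0^t=(1+t\,\psi_0\circ F_0)\,dF_0,$$

where $\psi,\psi_0$ are polynomials with $\int\psi r=\int_0^1\psi_0=0$. Let $h_*(t)$ be the corresponding MISE bandwidth.

**Theorem 4** (a) *All conclusions of Theorem 2 hold for $\hat h$, under the same conditions.*

(b) *If $r\in\mathcal R(s,A)$ for some $s>17/4$, then $\sqrt m(\hat h/h_*-1)\to N(0,\Sigma^2)$ in distribution, where, with $c_0=\lambda/(1+\lambda\Psi_0)$,*

$$25\,\Sigma^2=4\operatorname{Var}\Big\{c_0r(U_1)-\frac{r^{(4)}(U_1)}{\Psi_4}\Big\}+\lambda\operatorname{Var}\Big\{c_0r(V_1)^2-\frac{Q_4(V_1)}{\Psi_4}\Big\}.$$

(c) *Under the assumption of (b), every selector $h'$ satisfies*

$$\sup_{\psi,\psi_0}\ \lim_{k\to\infty}\ \liminf_{n\to\infty}\ \sup_{|t|\le k/\sqrt m}m\,E_t\{h'/h_*(t)-1\}^2\ge\Sigma^2.$$

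(d) *If $4<s<17/4$ and $A$ is large enough, there is $c>0$ such that, for uniform $F_0$, every selector $h'$ and all large $n$,*

$$\sup_{r\in\mathcal R(s,A)}\Pr\big\{|h'/h_*-1|\ge cn^{-4(s-2)/(4s+1)}\big\}\ge c.$$

*Thus the root-$n$ rate cannot hold uniformly below smoothness $17/4$.*

## 4 Relative densities with a jump

If the $U_j$ could be used in place of the $\hat U_j$, Stone's theorem would give the conclusion of Theorem 2(c) for every bounded $r$. With ranks this is impossible.

Let $X$ be uniform on $[0,1]$, and let $X_0$ have density $\theta$ on $[0,1]$ and $1-\theta$ on $(1,2]$. The relative density is $r^\theta=\theta^{-1}1_{[0,\theta]}$.

**Theorem 5** *Let $h'$ be any selector based on the two samples. For almost every $\theta\in[1/4,3/4]$, the relation*

$$\mathrm{ISE}(h')-\min_{1/n\le h\le1}\mathrm{ISE}(h)=o_P(M_*)\tag{4}$$

*fails. In particular, $\mathrm{ISE}(h')/\min_{1/n\le h\le1}\mathrm{ISE}(h)$ does not tend to one in probability.*

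## 5 Proofs

The theorems follow from six lemmas on the pair statistics in (2). Below, $n$ is large and $1/n\le h\le1$ unless stated otherwise. Constants do not depend on $n$ or $h$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Let $G$ be the empirical distribution function of the uniform variables $V_i$, so that $\hat U_j=G(U_j)$ almost surely.

Throughout, $H$ is an even $C^2$ function supported in $[-2,2]$. Put $H^\bullet=-(xH)'$. Then $h\,\partial_hH_h=(H^\bullet)_h$ and $\int H^\bullet=0$. Define

$$a(x,\sigma)=EH_h(x-\sigma Z),\qquad T_h(H)=\frac1{m(m-1)}\sum_{j\ne k}a\big(\hat U_k-\hat U_j,\sigma(\hat U_j)\big).$$

Let $T_h^\circ(H)$ be the same statistic with $\sigma(\cdot)\equiv0$. Lemmas 1–4 cover both cases.

A bound involving $e_w(x)$ means that it holds, for every $p$, with $e_w(x)=C_pw^{-1}(1+|x|/w)^{-p}$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2$. Let $\Gamma_h=\sup h^{-1}\int_Ir$, the supremum being over intervals of length $h$. Then

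$$\int e_w(v-u)|f(v)|dv\le C\mathcal Mf(u),\qquad\int e_w(v-u)r(v)dv\le C\Gamma_h\quad(w\ge h).\tag{5}$$

The first bound also holds with any derivative of the normal density, rescaled by $w$, in place of $e_w$. We have $\Gamma_h\ge1/2$. The Cauchy–Schwarz inequality, and Hardy's inequality for the decreasing rearrangement of $r$, give

$$h\Gamma_h^2\le\Psi_0,\qquad\lim_{h\to0}h\Gamma_h^2=0,\qquad\int_0^1\Gamma_h^2\,dh\le4\Psi_0.\tag{6}$$

With $\tilde r$ the Fourier transform of $r$, put $\omega(h)^2=\int\min(1,h^4y^4)|\tilde r(y)|^2dy$. This function is nondecreasing and tends to zero with $h$. Also $\omega(h)\ge ch^2$, since $|\tilde r|\ge1/2$ on $[-1,1]$. If $\int H=0$ and $f=H_h*r$, Plancherel's identity and $\|f\|_\infty^2\le2\|f\|\|f'\|$ give

$$\|r-r_h\|\asymp\omega(h),\qquad h^2\|r_h''\|+\|f\|+h\|f'\|+h^{1/2}\|f\|_\infty\le C\omega(h).\tag{7}$$

Approximating $r$ by a smooth function shows that $\|r_h'\|\le\varepsilon/h+C_\varepsilon$ for each $\varepsilon>0$.

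Call a random point $(x',\sigma')$, $\sigma'\ge0$, *close* to $(x,\sigma)$ if every moment of

$$\xi=1+(|x'-x|+|\sigma'-\sigma|)\big/\{(|x|+1/n)/n\}^{1/2}$$

is bounded by a constant.

**Lemma 1** *Let $w=h+\sigma$, and let $\partial^k$ be any partial derivative of order $k$.*

(i) *For $k\le2$, $|\partial^ka(x,\sigma)|\le w^{-k}e_w(x)$. If $\int H=0$, the bound may be multiplied by $(h/w)^2$.*

(ii) *If $(x',\sigma')$ is close to $(x,\sigma)$ and $k\le1$, then*

$$\|\partial^ka(x',\sigma')-\partial^ka(x,\sigma)\|_2\le(nw)^{-1/2}w^{-k}e_w(x).$$

(iii) *For $u,v\in[0,1]$, put $x=v-u$, $\hat x=G(v)-G(u)$, $\sigma=\sigma(u)$ and $\hat\sigma=\sigma(G(u))$. Then $\|\hat\sigma-\sigma\|_q\le C_q/n$, the point $(\hat x,\hat\sigma)$ is close to $(x,\sigma)$, and*

$$|Ea(\hat x,\hat\sigma)-a(x,\sigma)|\le(nw)^{-1}e_w(x).$$

*Proof of Lemma 1* For (i), differentiate $H_h$ if $\sigma\le h$, and the normal density if $\sigma>h$. In the latter case, a second order expansion of the normal density gives the extra factor when $\int H=\int xH=0$.

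For (ii), put $w'=h+\sigma'$, $z=1+|x|/w$ and $z'=1+|x'|/w'$. Since $w,w'\ge1/n$, the definition of $\xi$ implies

$$w'\le2\xi z^{1/2}w,\qquad w\le C\xi^2zw',\qquad|x|\le2|x'|+C\xi^2/n.$$

The first and third inequalities give $z\le C\xi^2z'^2$. As $p$ is arbitrary, for each fixed $k$,

$$w'^{-k}e_{w'}(x')\le\xi^Cw^{-k}e_w(x).\tag{8}$$

This holds along the segment joining the two points, whose length is at most $\xi(wz/n)^{1/2}$. The mean value theorem proves (ii).

For (iii), binomial moment bounds give

$$\|\hat x-x\|_q\le C_q\{(|x|+1/n)/n\}^{1/2},\qquad\|G(u)-u\|_q\le C_q(\sigma+1/n).$$

Put $d=|\hat\sigma^2-\sigma^2|\le|G(u)-u|/n$. Use $|\hat\sigma-\sigma|\le d/\sigma$ if $\sigma\ge1/n$, and $|\hat\sigma-\sigma|\le d^{1/2}$ otherwise. This proves the first two assertions. For the last, expand to first order in $\hat\sigma-\sigma$ and to second order in $\hat x-x$, using $E\hat x=x$ and (8). □

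We will also use $|\sigma(v)-\sigma(u)|\le(|v-u|/n)^{1/2}$. It shows that closeness is preserved when $\sigma(\cdot)$ is evaluated at any other point between $u$ and $v$.

**Lemma 2** *We have*

$$ET_h(H)=\iint a(v-u,\sigma(u))r(u)r(v)\,du\,dv+\frac1n\int a(0,\sigma(u))r(u)^2du+\mathcal E_h.$$

*The last two terms are bounded by $C\Psi_0/(nh)$. For each $\varepsilon>0$,*

$$|\mathcal E_h|\le\varepsilon/(nh)+C_\varepsilon/n,$$

*with an additional $C_\varepsilon(nh)^{-2}$ in the case of $T_h^\circ$. If $r\in C^2(\mathbb R)$, then $\mathcal E_h=O(n^{-1}+(nh)^{-2})$.*

*Proof of Lemma 2* Since $ET_h(H)=\iint Ea(\hat x,\hat\sigma)r(u)r(v)\,du\,dv$, the error $\mathcal E_h$ is a quadratic form in $r\in L^2[0,1]$. By Lemma 1 and (5), the associated bilinear form has norm at most $C/(nh)$.

Suppose that $r\in C^2(\mathbb R)$ vanishes outside $[0,1]$. Let $W_1<\dots<W_{n+2}$ be uniform order statistics. For $u<v$ and $i\le j$, the function $(n+1)(n+2)\Pr\{nG(u)=i,\,nG(v)=j\}$ is the density of $(W_{i+1},W_{j+2})$. Hence

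$$ET_h(H)=\sum_{i,j=0}^n\frac{1+1_{\{i=j\}}}{(n+1)(n+2)}\,a\Big(\frac{j-i}n,\sigma\Big(\frac in\Big)\Big)E\{r(W_{i\wedge j+1})r(W_{i\vee j+2})\}.$$

The last expectation is $r(i/n)r(j/n)+O(1/n)$, and $n^{-2}\sum_{i,j}|a|\le C$.

By the trapezoidal rule, replacing the sum over $j$ by an integral costs $O((nw_0)^{-2})$, where $w_0$ is the minimum of $h+\sigma(u)$ on the support of $r$. Replacing the sum over $i$ then costs $O(1/n)$, because $r\,P(H_h*r)$ has uniformly bounded variation.

By Lemma 1(i), $u\mapsto h\,a(0,\sigma(u))$ is also uniformly bounded and of uniformly bounded variation. So the extra diagonal terms sum to $n^{-1}\int a(0,\sigma)r^2+O(1/n)$. Thus $\mathcal E_h=O(n^{-1}+(nw_0)^{-2})$.

Finally, approximate a general $r$ in $L^2$ by a smooth function supported inside $(0,1)$. For such a function, $w_0\ge cn^{-1/2}$ unless $\sigma(\cdot)\equiv0$. □

**Lemma 3** *Put*

$$\alpha(y)=2\int a(v-y,\sigma(y))r(v)dv,\qquad\beta(y)=2\iint_{u<y<v}\partial_xa(v-u,\sigma(y))r(u)r(v)\,du\,dv.$$

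*Then*

$$T_h(H)-ET_h(H)=\frac1m\sum_j\{\alpha(U_j)-E\alpha(U_1)\}+\frac1n\sum_i\{\beta(V_i)-E\beta(V_1)\}+D_h+D_h',$$

*where*

$$ED_h^2\le\frac{C\Gamma_h^2}{n^2h},\qquad\int_{1/n}^1nE|D_h'|\,dh\to0.$$

*For $T_h^\circ$, $D'_h=0$.*

*Proof of Lemma 3* Given the $V_i$, $T_h(H)$ is a U-statistic. The degenerate part of its Hoeffding decomposition has second moment at most

$$Cm^{-2}\iint Ea(\hat x,\hat\sigma)^2r(u)r(v)\,du\,dv\le C/(n^2h).$$

Its linear part is the centred average of $\hat\alpha(U_j)$, where

$$\hat\alpha(y)=\int\big[a\{G(v)-G(y),\sigma(G(y))\}+a\{G(v)-G(y),\sigma(G(v))\}\big]r(v)dv.$$

Lemma 1(ii) and (5) give $\|\hat\alpha(y)-\alpha(y)\|_2\le C(nh)^{-1/2}\Gamma_h$. Replacing $\hat\alpha$ by $\alpha$ therefore costs $C\Gamma_h^2/(n^2h)$ in mean square.

Write the conditional mean as $J+J'$, with $J=\iint a(\hat x,\sigma(u))r(u)r(v)\,du\,dv$, and put $D_h'=J'-EJ'$. We have $\partial_\sigma a=\sigma\partial_x^2a$, and this function integrates to zero in $x$. Expanding in $\hat\sigma-\sigma$ and applying Lemma 1, with $w=h+\sigma(u)$, gives

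$$nE|J'|\le C\int r(u)\left[\frac{\sigma(u)}{w^2}\int e_w(v-u)|r(v)-r(u)|dv+\frac{\mathcal Mr(u)}{n^{1/2}w^{3/2}}\right]du.\tag{9}$$

For $u\in(0,1)$, $\sigma(u)w^{-2}dh$ is a probability measure on $(0,\infty)$ that concentrates at zero as $n\to\infty$. Also

$$\int_{1/n}^\infty n^{-1/2}w^{-3/2}dh=2\{1+n\sigma(u)\}^{-1/2}.$$

So the integral over $h$ of the bracket in (9) tends to zero at each Lebesgue point of $r$ in $(0,1)$, and is at most $C\mathcal Mr(u)$. Dominated convergence proves the assertion on $D'_h$.

It remains to treat $J$. Put $\chi=1_{\{u<V_1\le v\}}-1_{\{v<V_1\le u\}}$, and define $J_1$ as $J$ with $\hat x$ replaced by $\hat x-\chi/n$. Then $J_1$ does not depend on $V_1$, and

$$n(J-J_1)=\iint\chi\int_0^1\partial_xa(\hat x-t\chi/n,\sigma(u))\,dt\ r(u)r(v)\,du\,dv.$$

Given $V_1=y$, the argument of $\partial_xa$ is close to $(x,\sigma(y))$ whenever $\chi\ne0$. For $u<y<v$ we have $w^{-1}e_w(v-u)\le e_w(y-u)e_w(v-y)$. Since $\partial_xa$ is odd in $x$, Lemma 1(ii) and (5) give

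$$E\big[\{n(J-J_1)-\beta(y)\}^2\mid V_1=y\big]\le C(nh)^{-1}\Gamma_h^2\{\mathcal Mr(y)\}^2.$$

The Efron–Stein inequality states that $\operatorname{Var}Y\le\sum_iE(Y-Y_i)^2$ whenever $Y_i$ does not depend on $V_i$. It yields $\operatorname{Var}\{J-n^{-1}\sum_i\beta(V_i)\}\le C\Gamma_h^2/(n^2h)$. □

**Lemma 4** *If $\int H=0$, then $\int\alpha^2r+\int_0^1\beta^2\le C(h^{-1/2}+\Gamma_h^2)\,\omega(h)^2$.*

*Proof of Lemma 4* With $f=H_h*r$, we have $|\alpha|\le C\min(\|f\|_\infty,\mathcal Mf)$. So $\int\alpha^2r\le C\|f\|_\infty\|f\|$, and (7) applies.

The function $\beta$ is bilinear in the two copies of $r$, and $\|r_h\|_\infty\le C\Gamma_h$. By (5), replacing both copies by $r_h$ changes it by at most $C\Gamma_h\mathcal M(r-r_h)$. After this replacement it equals

$$2\int_0^\infty x\,\partial_xa(x,\sigma(y))\,q_y(x)\,dx,\qquad q_y(x)=\int_0^1r_h(y-tx)\,r_h(y+(1-t)x)\,dt.\tag{10}$$

Here $q_y'(0)=0$ and

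$$\sup_x|q_y''(x)|\le C\{\Gamma_h\mathcal M(r_h'')(y)+\mathcal M(r_h'^2)(y)\}.$$

Moreover $\int_0^\infty x\,\partial_xa\,dx=0$, and $\int|x|^3|\partial_xa|dx\le Ch^2$ by Lemma 1(i). Hence (10) is at most $Ch^2\sup|q_y''|$ in absolute value. The identity $\int r_h'^4=-3\int r_hr_h'^2r_h''$ gives $\|r_h'^2\|\le C\Gamma_h\|r_h''\|$. Now use (7). □

**Lemma 5** *Define the measure*

$$\pi_n=\frac n{2m(m-1)}\sum_{j\ne k}1_{\{\hat U_j=\hat U_k\}}\delta_{\hat U_j}.$$

*Then $\sup_t|\pi_n[0,t]-\int_0^tr^2|\to0$ in probability. If $r$ is Lipschitz on $\mathbb R$, then $\|\pi_n[0,1]-\Psi_0\|_2=O(n^{-1/2})$.*

*Proof of Lemma 5* Let $\Pi(t)$ be the mass of the pairs with $U_j\le t$. Then

$$E\Pi(t)=\iint_{u\le t}\frac n2(1-|v-u|)^nr(u)r(v)\,du\,dv\to\int_0^tr^2,$$

with error $O(1/n)$ for Lipschitz $r$. By Young's inequality, pairs with $\max\{r(U_j),r(U_k)\}>b$ have expected mass at most $2\|r\|\,\|r1_{\{r>b\}}\|$.

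Consider the indicators of the remaining tied pairs. Two of them have covariance $O(n^{-1})$ if they share both indices, and $O(n^{-2})$ if they share one. If they share none, let $I,I'$ be the intervals spanned by the two pairs. The covariance is the integral, against a bounded nonnegative function, of

$$(1-|I\cup I'|)^n-(1-|I|)^n(1-|I'|)^n.$$

This is nonpositive for disjoint intervals, and overlapping intervals contribute at most $O(n^{-3})$. The truncated $\Pi(t)$ therefore has variance $O(1/n)$, which proves the second assertion.

Letting $b\to\infty$ gives $\Pi(t)\to\int_0^tr^2$ in probability. Monotonicity makes the convergence uniform, and $\sup_u|G(u)-u|\to0$ transfers it to $\pi_n$. □

**Lemma 6** *Put $B(h)=\|r_h\|^2-2\int r\,Pr_h+\Psi_0$.*

(i) *If $f\in C^1$ has compact support, then $|\int r(u)\{Ef(G(u))-Pf(u)\}du|\le C\|f'\|/n$.*

(ii) *$M(h)=B(h)+O(1/(nh))$ and $M(h)\ge c\{\omega(h)^2+1/(nh)\}$.*

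(iii) *$|hM'(h)|\le CM(h)$.*

*Proof of Lemma 6* For Bernoulli variables, the nonuniform Berry–Esseen inequality (Petrov 1975, Chap. V) reads

$$\big|\Pr\{G(u)\le v\}-\Pr\{u+\sigma(u)Z\le v\}\big|\le\frac C{n\sigma(u)}\Big(1+\frac{|v-u|}{\sigma(u)}\Big)^{-3}.$$

Integration by parts gives $|Ef(G(u))-Pf(u)|\le C\mathcal M(f')(u)/n$, and (i) follows.

The first part of (ii) follows from (i), Lemma 2 and the identity

$$M(h)=\frac{\|K\|^2}{mh}+\Big(1-\frac1m\Big)ET_h^\circ(K*K)-2\int r(u)Er_h(G(u))\,du+\Psi_0.\tag{11}$$

For the lower bound, write

$$B(h)=\|r-Pr_h\|^2+\|r_h-Pr_h\|^2+2\{I(0,1)-I(1,1)\}.$$

Here $I(s,t)=\int_0^1\phi(z,s\tau)\phi(z,t\tau)dz$, with $\tau=\sigma(z)^2$ and $\phi(z,\tau)=Er_h(z+\sqrt\tau Z)$. The function $\phi$ solves $\phi_\tau=\phi_{zz}/2$.

Integrate over $[0,1]$ the total derivative in $z$ of $\tau\phi_z(z,s\tau)\phi(z,t\tau)$, a function which vanishes at both endpoints. Since $|\tau'|\le1/n$, the terms containing $\tau'$ are bounded by $Cn^{-1}\mathcal M(r_h')\mathcal M(r_h)$. Hence

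$$\partial_sI=-\frac12\int_0^1\tau\,\phi_z(z,s\tau)\phi_z(z,t\tau)\,dz+O(1/(nh)),$$

and $\partial_tI$ has the same expression. Up to $O(1/(nh))$, $I$ is therefore constant on the segment from $(0,1)$ to $(\frac12,\frac12)$, and nonincreasing from there to $(1,1)$. It follows that

$$B(h)\ge\tfrac12\|r-r_h\|^2-C/(nh).$$

Considering the variance given the $V_i$, we also have, for all $h>0$,

$$M(h)\ge m^{-1}\{\|K\|^2/h-2M(h)-2\Psi_0\}.\tag{12}$$

Together these bounds give $\omega(h)^2+1/(nh)\le C\{M(h)+1/n\}$. The left side is at least $cn^{-4/5}$, so the term $1/n$ can be absorbed.

Finally, Lemma 2 with $H=K^\bullet*K^\bullet$, together with (7), gives

$$E\|h\,\partial_h\hat r_h\|^2\le C\{\omega(h)^2+1/(nh)\}\le CM(h).$$

The Cauchy–Schwarz inequality proves (iii). □

*Proof of Theorem 1* For fixed $h$, Lemma 6(ii) gives $M(h)\to\|r_h-r\|^2$, so $M_*\to0$. By (12), $M$ is bounded away from zero on $h\le1/n$. The same holds on $h\ge1$, because there $\|E\hat r_h-r_h\|\le\|K'\|E|\hat U_1-U_1|\to0$ and $\|r_h-r\|\ge c\,\omega(1)$. Thus $h_*$ exists in $(1/n,1)$, and Lemma 6(ii) bounds $M_*$ from below.

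Insert Lemmas 2 and 6(i) in (11). The result is the bracket in (1), with error at most $\varepsilon/(nh)+C_\varepsilon\{n^{-1}+(nh)^{-2}\}$ for any $\varepsilon>0$. By Lemma 6(ii), the error is $o(M(h))$ uniformly. □

*Proof of Theorem 2* We first explain how fluctuations are controlled uniformly in $h$. Put $N(t)=M_*+\omega(t)^2+1/(nt)$. By Lemma 6(ii) and monotonicity, $N(t)\le CM(h)$ for $t$ between $h$ and $h_*$. So, for any process $Y_t$,

$$\sup_h\frac1{M(h)}\Big|\int_{h_*}^hY_t\frac{dt}t\Big|\le C\int_{1/n}^1\frac{|Y_t|}{N(t)}\frac{dt}t.\tag{13}$$

Moreover,

$$\int_{1/n}^1\frac{\omega(t)(nt)^{-1/2}}{N(t)}\frac{dt}t\le C.\tag{14}$$

For $t\le h_*$, this follows from $\omega(t)\le CM_*^{1/2}$ and $\int_0^\infty y^{-1/2}(1+y)^{-1}dy<\infty$. For $t\ge h_*$, use $\omega(t)/N(t)\le M_*^{-1/2}\le C(nh_*)^{1/2}$. For fixed $\delta>0$, the part of (14) with $t\ge\delta$ tends to zero. Consequently, suppose that

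$$E|Y_t|\le\epsilon(t)\,\omega(t)(nt)^{-1/2}\tag{15}$$

for a fixed bounded function $\epsilon$. Then (13) is $O_P(1)$, and it is $o_P(1)$ if $\epsilon(0+)=0$.

Let $S(h)$ be the centred version of either $T^\circ_h(K*K)$ or $T_h(K)$. We claim that

$$\sup_h|S(h)-S(h_*)|/M(h)\to0\quad\text{in probability}.\tag{16}$$

Apply Lemma 3 to $tS'(t)$, whose kernel is $(K*K)^\bullet$ or $K^\bullet$. By Lemma 4 and (6), the linear terms satisfy (15) with $\epsilon(t)^2=C(t^{1/2}+t\Gamma_t^2)\to0$. The term $D_t'$ is negligible by (13), because $N(t)\ge1/(nt)$.

For $D_t$, the range $t\ge\delta$ contributes $O_P(1/n)=o_P(M_*)$. By the Cauchy–Schwarz inequality, the range $t\le\delta$ contributes at most

$$\frac1{n(h\wedge h_*)}\Big\{\int_{1/n}^\delta(ntD_t)^2\frac{dt}t\Big\}^{1/2}.$$

The first factor is at most $CM(h)$. The integral has expectation at most $C\int_0^\delta\Gamma_t^2dt$, which tends to zero with $\delta$ by (6). This proves (16).

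Now write

$$\mathrm{CV}(h)=\frac{\|K\|^2}{mh}+\Big(1-\frac1m\Big)T_h^\circ(K*K)-2T_h(K)+\frac2n\int K_{h,\sigma(u)}(0)\,\pi_n(du).$$

By (11), $\mathrm{CV}(h)-M(h)+\Psi_0$ is a linear combination of the two processes $S$, plus

$$\Delta(h)=2\int r(u)Er_h(G(u))du-2ET_h(K)+\frac2n\int K_{h,\sigma(u)}(0)\,\pi_n(du).$$

The function $hK_{h,\sigma(u)}(0)$ is uniformly bounded and of uniformly bounded variation. By Lemma 5, the last term thus cancels the diagonal term of Lemma 2 up to $o_P(1)/(nh)$. With Lemma 6(i), we obtain uniformly

$$|\Delta(h)|\le\{\varepsilon+o_P(1)\}/(nh)+C_\varepsilon/n.$$

Hence $\sup_h|\Delta(h)|/M(h)\to0$ in probability. The inequality $\mathrm{CV}(\hat h_{CV})\le\mathrm{CV}(h_*)$ now gives $M(\hat h_{CV})-M_*\le o_P(1)M(\hat h_{CV})$, which is (a).

We prove (b) and (c) for any selector in $[1/n,1]$ that satisfies (a). Since $\mathrm{ISE}(h_*)=O_P(M_*)$, it suffices to show that

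$$\sup_h|\mathrm{ISE}(h)-\mathrm{ISE}(h_*)-M(h)+M_*|/M(h)\tag{17}$$

is $O_P(1)$, and $o_P(1)$ under (R2). The term $\|\hat r_h\|^2$ is covered by (16). It remains to treat $\int\hat r_hr=m^{-1}\sum_jr_h(\hat U_j)$.

Let $s_i$ and $p_i$ be the length and the $r$-mass of $\{u\in[0,1]:G(u)=i/n\}$. For numbers $\rho_i$ to be chosen, put $\zeta_i=p_i-\rho_is_i$. The centred cross term is $S_1+S_2+S_3$, where

$$S_1(h)=\frac1m\sum_jr_h(\hat U_j)-\sum_ip_ir_h(i/n),$$

$$S_2(h)=\sum_i\rho_i(s_i-Es_i)r_h(i/n),\qquad S_3(h)=\sum_i(\zeta_i-E\zeta_i)r_h(i/n).$$

We use the elementary bound

$$n^{-1}\sum_if(i/n)^2\le\|f\|^2+2\|f\|\|f'\|/n.\tag{18}$$

Put $b_{n,i}(u)=\binom niu^i(1-u)^{n-i}$. Then $Ep_i=\int b_{n,i}r$, so $n\sum_i(Ep_i)^2\le\Psi_0$. With $f=t\,\partial_tr_t$, (7) and (18) give

$$E\{tS_1'(t)\}^2\le m^{-1}\sum_iEp_i\,f(i/n)^2\le Ct^{-1/2}\omega(t)^2/n.$$

So $S_1$ contributes $o_P(1)$ to (17). The Dirichlet law of the spacings gives

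$$E\{tS_2'(t)\}^2\le n^{-2}\sum_i\rho_i^2f(i/n)^2.$$

This yields (15) with constant $\epsilon$ if $n^{-1}\sum\rho_i^2\le C$, and with $\epsilon(t)=Ct^{1/4}$ if $n^{-1}\sum\rho_i^4\le C$.

By (7), both $\|r_h-r_{h_*}\|$ and $n^{-1}\|r_h'-r_{h_*}'\|$ are at most $C\omega(h\vee h_*)$. For the second, integrate $\|f'\|\le C\omega(t)/t$ against $dt/t$. Thus (18) gives

$$|S_3(h)-S_3(h_*)|\le C\{M(h)\,\Xi\}^{1/2},\qquad\Xi=n\sum_i(\zeta_i-E\zeta_i)^2.$$

We have $\zeta_i^2\le s_i\int_{\{G=i/n\}}(r-\rho_i)^2$. Given $G(u)=i/n$, the mean of $s_i$ is $u/(i+1)+(1-u)/(n-i+1)$. Therefore

$$E\Xi\le\sum_{i=0}^n\int_0^1(b_{n+1,i}+b_{n+1,i+1})(r-\rho_i)^2.\tag{19}$$

For (b), take $\rho_i=r_{h_*}(i/n)$. The weight in (19) is at most $b_{n,i-1}+b_{n,i}+b_{n,i+1}$. By (18) and Lemma 6,

$$E\Xi\le C\int_0^1E\{r(u)-r_{h_*}(G(u))\}^2du+\frac{C\|r_{h_*}'\|^2}{n^2}\le CB(h_*)+\frac C{nh_*}\le CM_*.$$

Also $n^{-1}\sum\rho_i^2\le C$, so (17) is $O_P(1)$.

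For (c), take $\rho_i=r(t_i)$ with $t_i=(i+1)/(n+2)$. Then $n^{-1}\sum\rho_i^4\le C$. For $t_i\le1/2$, integration of (R2) gives

$$|r(u)-r(t_i)|\le C\frac{|u-t_i|}{t_i}\{u^{-\eta}+(1-u)^{-\eta}+t_i^{-\eta}\}.$$

If $W$ has the beta density $(n+2)b_{n+1,i}$ or $(n+2)b_{n+1,i+1}$, then $\|W-t_i\|_4\le C\sqrt{i+1}/n$ and $\|W^{-\eta}+(1-W)^{-\eta}\|_4\le Ct_i^{-\eta}$. So the $i$th term of (19) is at most $Ct_i^{-2\eta}/\{n(i+1)\}$. The case $t_i>1/2$ is symmetric. Thus $E\Xi\le Cn^{2\eta-1}=o(M_*)$, and (17) is $o_P(1)$. □

*Proof of Theorem 3* Put $\gamma(x)=\int r(u)r(u+x)du$, which is even and $C^2$. Let $H\in C^4$ and $h\le1/2$. For $x\ge0$, we have $\operatorname{Var}\hat x=x(1-x)/n$ and $|E(\hat x-x)^3|\le x/n^2$. A fourth order expansion, with the remainder controlled by (8), gives

$$EH_h(\hat x)=H_h(x)+\frac{x(1-x)}{2n}(H_h)''(x)+O\{(nh)^{-2}e_h(x)\}.$$

Integrating against $2\gamma$, and then twice by parts, we find

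$$ET_h^\circ(H)=\int H_h\gamma+\frac{\Psi_0H(0)}{nh}+\frac1n\int_0^\infty\{x(1-x)\gamma(x)\}''H_h(x)dx+O((nh)^{-2}).\tag{20}$$

Now

$$g^\ell\hat\Psi_\ell(g)=T_g^\circ(L^{(\ell)})-L^{(\ell)}(0)\,\pi_n[0,1]/(ng).$$

Apply (20) and Lemmas 3 and 5, noting that $\Gamma_g\le A$ and $ng^{3/2}\ge1$. Up to $O(n^{-1}g^{-\ell-1/2})$ in root mean square, $\hat\Psi_\ell(g)$ equals $\int(L_g)^{(\ell)}\gamma$ plus the centred averages of $g^{-\ell}\alpha(U_j)$ and $g^{-\ell}\beta(V_i)$.

On $\mathcal R(s,A)$ we have $\int_{|y|>t}|\tilde r(y)|^2dy\le Ct^{-2s}$. The moment conditions on $L$ and summation over dyadic frequency bands give $\int(L_g)^{(\ell)}\gamma=\Psi_\ell+O(g^{2s-\ell})$. Taylor's formula gives

$$g^{-\ell}\alpha=2r^{(\ell)}1_{\{s>\ell\}}+O(g^{s-\ell}).$$

Finally, $g^{-\ell}\beta(y)=\int x(L_g)^{(\ell+1)}(x)q_y(x)dx$, where $q_y$ is the even function in (10) with $r$ in place of $r_h$. If $s>\ell$, its Taylor coefficient of order $\ell$ is $Q_\ell(y)/(\ell+1)!$, by the beta integral. Hence

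$$g^{-\ell}\beta=-Q_\ell1_{\{s>\ell\}}+O(g^{s-\ell}).$$

Since $\int Q_\ell=(\ell+1)\Psi_\ell$ when $s>\ell$, and $n^{-1/2}g^{s-\ell}\le g^{2s-\ell}+n^{-1}g^{-\ell}$, the theorem follows. □

*Proof of Theorem 4* By Lemma 6(iii), $M(\hat h)/M(\hat h_{CV})\to1$. This and the proof of Theorem 2 give (a).

Let $r\in\mathcal R(s,A)$ with $s>4$. Then $B(h)=O(h^4+1/n)$, so Lemma 6(ii) gives $h_*\asymp n^{-1/5}$, uniformly over the class. Differentiate (11), and apply (20) with $H=(K*K)^\bullet$. For this kernel,

$$H(0)=-\|K\|^2,\qquad\int_0^\infty H=0,\qquad\int_0^\infty xH=\kappa.$$

Also $\{x(1-x)\gamma\}''=-2\Psi_0+3\Psi_2x+O(x^2)$. For $f=h\,\partial_hr_h$, we have $|Ef(G(u))-f(u)|\le\|f''\|_\infty/n=O(h^2/n)$. Expanding $h\,\partial_h\|r_h-r\|^2$ by Plancherel's identity, we obtain for $h\asymp n^{-1/5}$

$$hM'(h)=-\Big(\frac1m+\frac{\Psi_0}n\Big)\frac{\|K\|^2}h+d_2^2\Psi_4h^4+\frac{d_2d_4\Psi_6}4h^6+\frac{3\kappa\Psi_2h}n+O(n^{-7/5}).\tag{21}$$

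Since $M'(h_*)=0$, uniformly over the class,

$$h_*=h_B\{1+O(n^{-3/5})\}.\tag{22}$$

For (b), we may assume $s\le5$. Theorem 3 gives $\hat\Psi_\ell-\Psi_\ell=\Lambda_\ell+o_P(n^{-1/2})$ for $\ell=0,4$, and $\hat\Psi_\ell-\Psi_\ell=o_P(n^{-1/10})$ for $\ell=2,6$. The corrections in (3) have order $n^{-2/5}$, so

$$\frac{\hat h_B}{h_*}-1=\frac15\Big(c_0\Lambda_0-\frac{\Lambda_4}{\Psi_4}\Big)+o_P(n^{-1/2}).$$

The central limit theorem gives the stated limit for $\hat h_B$.

It remains to show that $\hat h=\hat h_B$ with probability tending to one. By Theorem 2(a) and Lemma 6(ii), we may restrict attention to $h\asymp n^{-1/5}$. On this range, Lemmas 3 and 4 and (9) give $\sup|S(h)-S(h_*)|=O_P(n^{-17/20})$. Also $K_{h,\sigma}(0)=K(0)/h+O(\sigma/h^2)$, so the smooth cases of Lemmas 2 and 5, with Lemma 6(i), give $\sup|\Delta(h)|=O_P(1/n)$.

Hence $M(\hat h_{CV})/M_*=1+O_P(n^{-1/20})$. Integration of (21) then gives $\hat h_{CV}/h_*=1+O_P(n^{-1/40})$. Thus $\log(\hat h_B/\hat h_{CV})=o_P(1/\log n)$, and (b) follows.

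For (c), put $b(u)=\int_0^u\psi_0$. The relative density in the submodel is

$$\frac{r(1+t\psi)}{1+t\psi_0}\circ(\mathrm{id}+tb)^{-1}.$$

For small $t$ it stays in a fixed class $\mathcal R(s,A')$, and a change of variables shows that $\Psi_0,\dots,\Psi_6$ are smooth in $t$. The derivative of the relative density at $t=0$ is $r\psi-(rb)'$. Using $2rr'=(r^2)'$ and $2r'r^{(4)}=(2r'r'''-r''^2)'$, we get

$$\frac{d\Psi_\ell}{dt}\Big|_{t=0}=2\int r^{(\ell)}\psi r-\int Q_\ell\psi_0,\qquad\ell=0,4.$$

By (22), $h_*(t)/h_*(0)=1+td+o(m^{-1/2})$ uniformly for $|t|\le k/\sqrt m$, where

$$5d=2\int(c_0r-r^{(4)}/\Psi_4)\psi r-\int(c_0r^2-Q_4/\Psi_4)\psi_0.$$

The submodel is locally asymptotically normal at scale $m^{-1/2}$, with information $\mathcal I=\int\psi^2r+\lambda^{-1}\int_0^1\psi_0^2$. The theorem of Hájek (1972) bounds the local asymptotic minimax quadratic risk from below by $d^2/\mathcal I$. Since polynomials are dense, the supremum of $d^2/\mathcal I$ over $\psi,\psi_0$ is $\Sigma^2$.

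For (d), we use the random sign construction of Bickel and Ritov (1988). Fix a $C^\infty$ density $r_0$, supported in $[0,1]$ and equal to a positive constant on $[1/3,2/3]$. Fix a nonzero $C^\infty$ function $\varphi$, supported in $(0,1)$, with integral zero. For $k=\lceil n^{2/(4s+1)}\rceil$ and small $\delta>0$, the densities

$$r_0(t)+\delta k^{-s}\sum_{i=k}^{2k-1}\pm\,\varphi(3kt-i)$$

belong to $\mathcal R(s,A)$ if $A$ is large enough.

Each perturbation increases $\Psi_4$ by a fixed multiple of $k^{4-2s}$. It changes $\Psi_0$ by $O(k^{-2s})$, and $\Psi_2,\Psi_6$ by $O(k^{6-2s})$. Since $k^2n^{-2/5}\to0$, (22) shows that $h_*$ decreases by a relative amount at least $ck^{4-2s}$.

With independent uniform signs, the chi-square divergence of the mixture of sample laws from the law under $r_0$ is at most

$$\cosh^k(Cm\delta^2k^{-2s-1})-1\le e^{C\delta^4}-1.$$

For small $\delta$, the error probabilities of any test between the two therefore sum to at least $1/2$. This proves (d). □

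*Proof of Theorem 5* Write $\mathrm{ISE}_\theta(h)=\|\hat r_h-r^\theta\|^2$, and let $\mathrm{Reg}_\theta$ be the corresponding left side of (4). All constants are uniform in $\theta\in[1/4,3/4]$ and independent of a number $k\ge1$, to be fixed below.

Let $n^{-1/2}\le h\le1$ and $f=K_h*K_h*r^\theta$. Lemmas 2 and 6(i) give

$$E_\theta\|\hat r_h-K_h*r^\theta\|^2=2\int r^\theta(f-Pf)+O(1/(nh))\le Cn^{-1/2},\tag{23}$$

because $f$ has uniformly bounded variation and $\sigma\le n^{-1/2}$. In particular, $M_*\le M(n^{-1/2})\le Cn^{-1/2}$. So (4) implies

$$p_n(\theta):=\Pr\nolimits_\theta(\mathrm{Reg}_\theta>n^{-1/2})\to0.$$

Let $\Theta$ be the set of $\theta\in[1/4,3/4]$ for which $p_n(\theta)\to0$.

Put $h_1=k/\sqrt n$ and $\theta'=\theta+h_1$. For independent $Y,Y'$ with density $K$, Jensen's inequality gives $\nu=E|Y-Y'|-E|Y|>0$. Direct integration shows that, for large $n$,

$$\|K_{h_1}*1_{[0,\theta]}-1_{[0,\theta']}\|^2=(1-\nu)h_1.\tag{24}$$

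By (23) and the Dvoretzky–Kiefer–Wolfowitz inequality, there is an event of $\Pr_\theta$-probability at least $1/2$ on which each of the following is at most $C_1n^{-1/2}$:

- $\mathrm{ISE}_\theta(n^{-1/2})$;
- $\|\hat r_{h_1}-K_{h_1}*r^\theta\|^2$;
- the uniform errors of the empirical distribution functions of the $U_j$ and of the $V_i$.

On this event, for $h\ge n^{-1/2}$, any interval of length $2h$ contains at most $Cmh$ of the $\hat U_j$. Then $\hat r_h$ has Lipschitz constant at most $C/h$, and the jump of $r^\theta$ forces $\mathrm{ISE}_\theta(h)\ge c\min(h,1)$.

If in addition $\mathrm{Reg}_\theta\le n^{-1/2}$, it follows that $h'\le C_2n^{-1/2}$. Hence $\hat r_{h'}$ vanishes to the right of $\theta+(C_1+C_2)n^{-1/2}$, and

$$\sqrt n\,\mathrm{ISE}_{\theta'}(h')\ge\theta^{-2}(k-C_1-C_2)-o(1).$$

On the other hand, (24) gives

$$\sqrt n\,\mathrm{ISE}_{\theta'}(h_1)\le\big\{\theta^{-1}\sqrt{(1-\nu)k}+\sqrt{C_1}\big\}^2+o(1).$$

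Fix $k$ so large that the limiting difference exceeds $2$. Then, for large $n$,

$$\Pr\nolimits_\theta(\mathrm{Reg}_{\theta'}>n^{-1/2})\ge1/2-p_n(\theta).$$

The laws of the data under $\theta$ and $\theta'$ are mutually contiguous, since their likelihood ratio is that of two binomial counts with success probabilities $k/\sqrt n$ apart. Therefore $\liminf_np_n(\theta+k/\sqrt n)>0$ for every $\theta\in\Theta$.

However, dominated convergence and continuity of translation in $L^1$ give

$$\int_\Theta p_n(\theta+k/\sqrt n)\,d\theta\le\int_\Theta p_n(\theta)\,d\theta+\big|(\Theta+k/\sqrt n)\setminus\Theta\big|\to0.$$

By Fatou's lemma, $\Theta$ has measure zero. The last assertion follows because $\min_h\mathrm{ISE}(h)=O_P(M_*)$. □

## References

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā, Series A*, *50*, 381–393.

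Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika*, *71*, 353–360.

Cao, R., Janssen, P., Veraverbeke, N. (2001). Relative density estimation and local bandwidth selection for censored data. *Computational Statistics & Data Analysis*, *36*, 497–510.

Chagny, G., Lacour, C. (2015). Optimal adaptive estimation of the relative density. *TEST*, *24*, 605–631.

Chiu, S.-T. (1991). The effect of discretization error on bandwidth selection for kernel density estimation. *Biometrika*, *78*, 436–441.

Ćwik, J., Mielniczuk, J. (1993). Data-dependent bandwidth choice for a grade density kernel estimate. *Statistics & Probability Letters*, *16*, 397–405.

Fan, J., Marron, J. S. (1992). Best possible constant for bandwidth selection. *The Annals of Statistics*, *20*, 2057–2070.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, *1*, 175–194.

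Hall, P., Marron, J. S. (1987). Estimation of integrated squared density derivatives. *Statistics & Probability Letters*, *6*, 109–115.

Hall, P., Sheather, S. J., Jones, M. C., Marron, J. S. (1991). On optimal data-based bandwidth selection in kernel density estimation. *Biometrika*, *78*, 263–269.

Holzmann, H., Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.

Molanes-López, E. M., Cao, R. (2008). Plug-in bandwidth selector for the kernel relative density estimator. *Annals of the Institute of Statistical Mathematics*, *60*, 273–300.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Berlin: Springer.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scandinavian Journal of Statistics*, *9*, 65–78.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *The Annals of Statistics*, *12*, 1285–1297.
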